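\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Safe}{\mathcal{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Bern}{\mathfrak{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Linear Programs for Robust Control Barrier--Value Functions of Control-Affine Systems with Polytopic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Control Barrier-Value Function (CBVF) describes the largest set of states that a bounded control can keep safe against a bounded disturbance. It is the value of a differential game, and its barrier inequality is not convex in the unknown function. This paper removes the nonconvexity for bounded Lipschitz systems that are affine in control and disturbance, with polytopic bounds on both. We assign one function to each vertex of the control set and couple these functions through the discount term of the CBVF. The resulting inequality is linear. On a finite horizon, we prove that two families of linear programs over smooth functions converge to the CBVF from below and from above, and that one smooth certificate is positive exactly where the CBVF is positive. Every certificate yields a quadratic-program safety filter that stays feasible and switches finitely often. For polynomial data and a bounded constraint set, a finite linear program of degree $R$ returns a certified safe set. The volume that it misses from the positivity set of the CBVF is at most $\eps$ plus the volume on which the CBVF lies between $0$ and $\eps$, where $\eps=O((\log R/R)^{1/4})$. We also obtain infinite-horizon results for states that are safe with a positive robustness margin. No controllability assumption or initial guess is needed. The programs remain exponential in the state dimension.
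\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

A Control Barrier Function (CBF) turns a safety requirement into one linear constraint on the input \cite{ames}. Hamilton-Jacobi (HJ) reachability identifies every state from which the requirement can be met \cite{mitchell}. Choi, Lee, Sreenath, Tomlin, and Herbert \cite{choi} joined the two in the Robust Control Barrier-Value Function (CBVF), which accounts for input bounds and disturbances and describes the maximal safe set. The CBVF satisfies the barrier inequality in the viscosity sense; see also \cite{hirsch}. A grid or neural approximation of it need not satisfy that inequality, and the residual is hard to bound \cite{hess}.

One would therefore like to optimize directly over functions that are valid barriers. The obstacle is that these functions do not form a convex set. Sum-of-squares methods alternate between a barrier and its multipliers, with no guarantee of approaching the maximal set \cite{clark,dai}. Robust synthesis has been posed as a min--max problem over a given parametric family \cite{kang}, and as a convex but conservative problem for linear systems \cite{fochesato}.

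Exact convex formulations are known when only one player acts. Convex duality for optimal control \cite{vinter} leads to \emph{outer} approximations of controlled invariant sets \cite{korda}, which do not certify a controller. Convex \emph{inner} approximations are available with a disturbance and no control \cite{xuefz}. Density functions make feedback design convex, with guarantees for almost every initial state \cite{prajna}. Closest to this paper, Wu et al.\ \cite{wu} and Xue \cite{xue} replace the control of a discrete-time system without disturbance by a random input, and obtain convex reach-avoid conditions. We know of no earlier convex formulation that is exact for nonlinear systems with both a control and an adversarial disturbance. In that case the Hamiltonian is in general neither convex nor concave.

This paper gives such a formulation, using several existing ideas. Averaging over the input comes from \cite{wu,xue}. Coupling one function per mode, and selecting the extreme one, is the mechanism of the Lyapunov--Metzler inequalities \cite{geromel}. The exponential change of variables is familiar from stochastic control \cite{fleming}. What we add is that these devices lose nothing in a two-player game, with explicit convergence rates.

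\subsection{Paper Organization and Contributions}

All results concern the affine systems with polytopic input sets that are described in Sec.~\ref{sec:background}.

Sec.~\ref{sec:linear} introduces a barrier inequality that is linear in the unknown. For a finite horizon, we show that (a) the CBVF is the common limit of a lower and an upper family of linear programs, and (b) one smooth certificate recovers the entire set on which the CBVF is positive. Sec.~\ref{sec:filter} converts any certificate into a quadratic program (QP) for online safety filtering.

Sec.~\ref{sec:lp} gives a finite linear program for polynomial data on a box. Each of its feasible points is an exact certificate. Its optimal points approach the maximal volume, with an error in the safety margin whose exponent does not depend on the dimension. The same section treats the infinite horizon, up to a robustness margin. Sec.~\ref{sec:example} works out an example.

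\section{Background}
\label{sec:background}

\subsection{Problem Formulation}

We study the system
\begin{equation}
\label{eq:sys}
\dot x=f(x,u,d)=p(x)+q(x)u+r(x)d
\end{equation}
on $\R^n$. The control $u$ lies in a polytope $U$ with vertices $u_1,\dots,u_N$, and the disturbance $d$ lies in a polytope $D$ with vertices $d_1,\dots,d_{N'}$. The constraint is $l(x)\ge0$. Both $f$ and $l$ are bounded and $L$-Lipschitz in $x$, with $L\ge1$.

Fix a horizon $T>0$ and a rate $\gamma>0$. We write $z=(x,t)$, $Z=\R^n\times[-T,0]$, $\tau=t+T$, and
\[
F_{ij}(z)=\big(f(x,u_i,d_j),\,1\big).
\]
The gradient $\nabla$ is taken in $z$. For a vector $h$, the mean of its components is $\bar h$ and the largest component is $\hat h$. We address two problems.

\noindent\textbullet\ \textbf{Convex description of the safe set:} find a convex class of smooth certificates that is sound and recovers the maximal robust safe set.

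\noindent\textbullet\ \textbf{Certified synthesis:} select a nearly maximal certificate by one finite convex program, and derive a safe controller from it.

\subsection{Control Barrier-Value Functions}

The CBVF of \cite{choi} is
\begin{equation}
\label{eq:cbvf}
B_\gamma(x,t)=\inf_{\xi}\sup_{u(\cdot)}\min_{s\in[t,0]}e^{\gamma(s-t)}l(\mathrm x(s)).
\end{equation}
Here $u(\cdot)$ is a measurable control, $\xi$ is a nonanticipative disturbance strategy, and $\mathrm x(\cdot)$ solves \eqref{eq:sys} with $\mathrm x(t)=x$ and $d=\xi[u]$. The maximal safe set is $\{B_\gamma\ge0\}$. We call $\{B_\gamma>0\}$ the \emph{strict} safe set.

We use two results of \cite[Th.~2 and 3]{choi}. The CBVF obeys the dynamic programming principle. On bounded time intervals it is also a Lipschitz viscosity solution of
\[
0=\min\Big\{l-B_\gamma,\ D_tB_\gamma+\max_{u}\min_{d}D_xB_\gamma\cdot f+\gamma B_\gamma\Big\}
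\]
with $B_\gamma(\cdot,0)=l$.

It is convenient to set $W=e^{\gamma\tau}B_\gamma$ and $\ell=e^{\gamma\tau}l$. Then $W(\cdot,-T)=B_\gamma(\cdot,-T)$ and $W\le\ell$, with equality at $t=0$. Let $\partial^+v(z)$ be the set of gradients at $z$ of $C^1$ functions $\phi$ such that $v-\phi$ has a local maximum at $z$. Since $u$ and $d$ enter \eqref{eq:sys} separately and affinely, the viscosity inequalities give, for $t<0$,
\begin{align}
\max_i\min_j\lambda\cdot F_{ij}(z)&\ge0\quad\forall\lambda\in\partial^+W(z),\label{eq:sub}\\
\max_j\min_i\lambda\cdot F_{ij}(z)&\ge0\quad\forall\lambda\in\partial^+(-W)(z),\label{eq:super}
\end{align}
where \eqref{eq:super} is asserted only if $W(z)<\ell(z)$.

\begin{remark}
\label{rm:rules}
Our strategies hold a vertex until the trajectory triggers a switch, and they switch finitely often. For the disturbance, such a rule is a nonanticipative strategy. For the control, it produces a signal against any given $\xi$: hold the vertex, find the first trigger time, change the signal after that time, and repeat. Nonanticipativity leaves the earlier part of the trajectory unchanged.
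\end{remark}

\subsection{Nonconvexity of the Barrier Condition}

For a smooth function $B$, the robust barrier condition is
\begin{equation}
\label{eq:cbf}
\max_i\min_j\nabla B\cdot F_{ij}+\gamma B\ge0 .
\end{equation}
The minimum preserves convexity of the solution set, but the maximum does not. For $\dot x=u$ with $|u|\le1$, both functions $e^{-\gamma t}(\pm x-t)$ satisfy \eqref{eq:cbf}, and their average does not.

\section{Linear Barrier Certificates and Recovery of the CBVF}
\label{sec:linear}

We remove the maximum from \eqref{eq:cbf} by giving each control vertex its own function. The discount term then acts on their mean.

\begin{definition}
\label{def:cert}
Let $X$ be $\R^n$, or a closed box such that $l\le0$ outside its interior. A \emph{safety certificate} is a $C^1$ map $h:X\times[-T,0]\to\R^N$ such that, for all $i$ and $j$,
\begin{align}
\nabla h_i\cdot F_{ij}+\gamma\bar h&\ge0\quad\text{everywhere},\label{eq:lin}\\
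h_i(x,t)&\le0\quad\text{whenever }l(x)\le0.\label{eq:fail}
\end{align}
Its certified set is $\CC_h(t)=\{x\in X:\hat h(x,t)>0\}$.
\end{definition}

The safety certificates form a convex cone. Where $h_i$ is the largest component, $\bar h\le h_i$, so $h_i$ satisfies \eqref{eq:cbf} with the input $u_i$. The rate $\gamma$ must be positive. With $\gamma=0$ the components decouple, and they certify only states from which a constant input is safe.

The same inequality recovers the values of the CBVF. For $k>0$, define the lower program
\begin{equation}
\label{eq:P}
\begin{aligned}
\mathsf P_k(x)=\sup\ &\bar h(x,-T)\quad\text{over }h\in C^1(Z;\R^N)\\
\text{s.t. }&\nabla h_i\cdot F_{ij}+\gamma\bar h\ge0,\\
&h_i\le e^{k\ell-\gamma\tau}\qquad\forall i,j.
\end{aligned}
\end{equation}
The upper program has one function for each vertex of $D$. With $\omega_k=e^{-k\ell-\gamma\tau}/(1+T)$, it reads
\begin{equation}
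\label{eq:Q}
\begin{aligned}
\mathsf Q_k(x)=\sup\ &\bar g(x,-T)\quad\text{over }g\in C^1(Z;\R^{N'})\\
\text{s.t. }&\nabla g_j\cdot F_{ij}+\gamma\bar g+\omega_k\ge0,\\
&g_j(\cdot,0)\le\omega_k(\cdot,0)\qquad\forall i,j.
\end{aligned}
\end{equation}
Both programs are linear. The next two theorems show that they, and the cone of certificates, lose nothing in the limit.

\begin{theorem}
\label{th:value}
\textbf{(The CBVF by linear programming)} There is a constant $C$ such that, for all $k\ge C$ and all $x\in\R^n$,
\[
b-\delta_k\le\frac{\log\mathsf P_k(x)}{k}\le b\le-\frac{\log\mathsf Q_k(x)}{k}\le b+\delta_k,
\]
where $b=B_\gamma(x,-T)$ and $\delta_k=C(\log k/k)^{1/3}$. For each such $k$, one feasible pair $h,g$ of class $C^\infty$ achieves the two outer bounds at every $x$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}
\label{th:set}
\textbf{(Exact recovery of the strict safe set)}

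\noindent(a) Every safety certificate satisfies $\CC_h(t)\subseteq\{B_\gamma(\cdot,t)>0\}$ for all $t\in[-T,0]$.

\noindent(b) There is a nonnegative $C^\infty$ safety certificate on $Z$ such that $\{h_i>0\}=\{z\in Z:B_\gamma(z)>0\}$ for every $i$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
With $H=e^{\gamma\tau}h$, inequality \eqref{eq:lin} becomes
\begin{equation}
\label{eq:gen}
\nabla H_i\cdot F_{ij}\ge\gamma(H_i-\bar H).
\end{equation}
This is the generator inequality for a control that is redrawn uniformly among the vertices at rate $\gamma$. Informally, such a control survives every adversary with positive probability exactly when a deliberate control can win with a margin. The proofs and the resulting controllers are deterministic.
\end{remark}

\section{Safe Control Policy of a Certificate}
\label{sec:filter}

Let $h$ be a safety certificate. Let $u_{ref}(x,t)$ be a reference input that is continuous in $x$ and measurable in $t$. The filter stores an index $i$, initially that of a largest component of $h$, and applies the following input.

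\medskip
\noindent\textbf{Certificate QP}:
\begin{equation}
\label{eq:qp}
\begin{aligned}
&\argmin_{u\in U}\ |u-u_{ref}|^2\\
&\text{s.t. }D_th_i+\min_{d\in D}D_xh_i\cdot f(x,u,d)+2\gamma h_i\ge0.
\end{aligned}
\end{equation}
When $\hat h$ reaches $2h_i$, the index is reset to that of a largest component. This is scale-independent hysteresis switching \cite{hespanha}. Like the CBVF-QP of \cite{choi}, problem \eqref{eq:qp} adds one affine constraint to the input bounds. It only differentiates $C^1$ functions.

\begin{proposition}
\label{prop:filter}
Let $x\in\CC_h(t)$ and let the disturbance be measurable. Closed-loop solutions exist on $[t,0]$. Along each of them, \eqref{eq:qp} is strictly feasible and
\begin{equation}
\label{eq:decay}
h_{i(s)}(\mathrm x(s),s)\ge2^{m(s)}e^{-2\gamma(s-t)}\,\hat h(x,t),
\end{equation}
where $m(s)$ counts the switches up to time $s$. In particular, $l(\mathrm x(s))>0$ and there are finitely many switches. The same estimate holds if the vertex $u_{i(s)}$ is applied in place of the minimizer.
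\end{proposition}

\begin{proof}
Between switches, $2h_i>\hat h\ge\bar h$. By \eqref{eq:lin}, the vertex $u_i$ satisfies the constraint strictly. The feasible set and the minimizer therefore depend continuously on $(z,u_{ref})$, and Carath\'eodory's theorem gives local solutions.

Under any feasible input, $\frac{d}{ds}h_i\ge-2\gamma h_i$, and each switch doubles the active component. This proves \eqref{eq:decay}. By \eqref{eq:fail}, the state stays in $\{l>0\}$, hence in the interior of $X$. The speed is bounded, so $h$ is bounded along the trajectory and \eqref{eq:decay} bounds $m(s)$. Solutions thus extend to time $0$.
\end{proof}

\section{Synthesis by a Finite Linear Program}
\label{sec:lp}

\subsection{Finite horizon}

\begin{assumption}
\label{as:poly}
$X=[0,1]^n$, and $l\le0$ outside the interior of $X$. On $X$, the functions $p,q,r,l$ are polynomials of degree at most $\kappa$ in each variable.
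\end{assumption}

The unknowns are polynomials $h_1,\dots,h_N,\sigma$ of degree $R$ in each state variable and degree $\lceil T\rceil R$ in time. We expand the constraints in the tensor Bernstein basis \cite{farouki} of $X\times[-T,0]$, with each of these degrees raised by $\kappa$. We write $P\succeq0$ if all coefficients of $P$ in that basis are nonnegative, which implies $P\ge0$ on the box. Let $c_\alpha$, for $\alpha\in\{0,\dots,R\}^n$, be the Bernstein coefficients of $\bar h(\cdot,-T)$ in degree $R$.

\medskip
\noindent\textbf{Certificate LP}:
\begin{equation}
\label{eq:lp}
\begin{aligned}
\max\ \ &J=(R+1)^{-n}\textstyle\sum_\alpha\min\{1,c_\alpha\}\\
\text{s.t. }\ &\nabla h_i\cdot F_{ij}+\gamma\bar h\succeq0,\\
&\sigma l-h_i\succeq0,\quad\sigma\succeq0\qquad\forall i,j.
\end{aligned}
\end{equation}
With a slack variable for each minimum, this is a linear program with $O(R^{n+1})$ variables and constraints. It has an optimal solution, because $h=0$, $\sigma=0$ is feasible and $J\le1$.

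Every feasible $h$ is a safety certificate. Moreover, the polynomial with Bernstein coefficients $\min\{1,c_\alpha\}$ has integral $J$ and lies below both $1$ and $\bar h(\cdot,-T)$. Hence
\begin{equation}
\label{eq:J}
J\le\vol\CC_h(-T).
\end{equation}

\begin{theorem}
\label{th:lp}
Under Assumption~\ref{as:poly}, there is a constant $C$ with the following property. Let $R\ge C$ and $\eps_R=C(\log R/R)^{1/4}$. Every optimal solution of \eqref{eq:lp} satisfies
\begin{multline*}
\vol\big(\{B_\gamma(\cdot,-T)>0\}\setminus\CC_h(-T)\big)\\
\le\vol\{0<B_\gamma(\cdot,-T)<\eps_R\}+\eps_R .
\end{multline*}
The right-hand side tends to zero as $R\to\infty$.
\end{theorem}

\begin{proof}
See Appendix.
\end{proof}

\begin{remark}
The test $\succeq0$ can be replaced by membership in any larger convex cone of polynomials that are nonnegative on the box, such as a sum-of-squares cone containing the Bernstein basis. Soundness and \eqref{eq:J} remain, and the supremum of $J$ can only increase. Restricting $h$ to a linear subspace, for example a sparse one, preserves convexity and soundness but may lose convergence.
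\end{remark}

\subsection{Infinite horizon}

The \emph{$\eps$-perturbed system} is $\dot x=f(x,u,d)+w$, with an extra disturbance $w\in[-\eps,\eps]^n$. It again has the form \eqref{eq:sys}. Let $V^\eps$ be its value \eqref{eq:cbvf} with $\gamma=0$, and put
\[
\Safe^\eps=\{x:V^\eps(x,t)\ge\eps\ \text{ for all }t\le0\}.
\]
Thus $\Safe^0$ is the maximal infinite-horizon safe set, and $\Safe^\eps$ is the part of it that is safe with margin $\eps$.

\begin{theorem}
\label{th:inf}
(a) Suppose that $\{l>0\}$ is bounded. Every time-invariant safety certificate has its certified set inside $\Safe^0$. For each $\eps\in(0,1]$, there is a time-invariant, nonnegative $C^\infty$ map $h$ that is positive on $\Safe^{2\eps}$ and is a safety certificate for all sufficiently large $\gamma$.

\noindent(b) Suppose that Assumption~\ref{as:poly} holds and $\eps>0$ is sufficiently small. Solve \eqref{eq:lp} for the $\eps$-perturbed system and the constraint function $l-\eps$, with
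\[
T=\lceil2L\sqrt n/\eps\rceil^n,\qquad R\ge\eps^{-4n-5}.
\]
Every optimal solution satisfies
\[
\CC_h(-T)\subseteq\Safe^0,\qquad\vol\CC_h(-T)\ge\vol\Safe^{2\eps}-\eps .
\]
From each state of $\CC_h(-T)$, the filter \eqref{eq:qp}, evaluated at a shifted state and restarted at unit intervals, keeps \eqref{eq:sys} safe for all time.
\end{theorem}

\begin{proof}
See Appendix, where the restart rule is given.
\end{proof}

The union of the sets $\Safe^\eps$ over $\eps>0$ can be smaller than $\Safe^0$. Theorem~\ref{th:inf} does not claim to recover the difference.

\begin{remark}
Part (b) keeps the time variable because time-invariant \emph{polynomial} certificates can be trivial. Suppose that an open subset of $X\cap\{l<0\}$ is a union of closed orbits of some $f(\cdot,u_i,d_j)$. There $\bar h\le0$, so $h_i$ is nondecreasing along each orbit, and hence constant on it. Then \eqref{eq:lin} and \eqref{eq:fail} force $h=0$ on this open set.
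\end{remark}

\section{Analytical Example}
\label{sec:example}

A vehicle approaches a wedge-shaped obstacle in a crosswind:
\[
\dot x_1=1,\quad\dot x_2=u+d,\quad|u|\le1,\quad|d|\le\tfrac12 .
\]
Let $l$ be $|x_2|-x_1/4$, clipped to $[-1,1]$. For the vertices $u=\pm1$, set
\[
E_\pm=e^{2\gamma(\pm x_2-x_1/4)},\qquad h_\pm=e^{-\gamma t}(E_\pm-1).
\]
The left-hand side of \eqref{eq:lin} equals
\[
\gamma e^{-\gamma t}\big[(1\pm2d)E_\pm+\tfrac12E_\mp\big]\ge0 .
\]
Also $\hat h>0$ exactly where $l>0$. So $h$ certifies the whole strict safe set, which here is $\{l>0\}$.

No single $C^1$ function $B$ is positive exactly on this set and satisfies \eqref{eq:cbf} there. Otherwise, consider $\beta(y,t)=e^{2\gamma t}B((t,y),t)$ on $[-1,1]\times[-T,0]$. It is positive except at $(0,0)$, where it vanishes. Choose $c>0$ below its minimum on the sides $|y|=1$ and $t=-T$. At an earliest point where $\beta=c$, we have $\beta_y=0$ and $\beta_t\le0$. But \eqref{eq:cbf} then gives $\beta_t\ge\gamma c>0$.

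Theorem~\ref{th:set} therefore needs a vector of functions. Other topological obstructions to scalar barriers are studied in \cite{kvalheim,desa}.

\section{Conclusion}

For affine systems with polytopic control and disturbance sets, the finite-horizon CBVF and its strict safe set can be recovered from linear inequalities. The discount term, introduced in \cite{choi} to make the safety filter less restrictive, supplies the coupling that makes this possible. For polynomial data on a box, one finite linear program returns a certified, nearly maximal safe set together with a safety filter.

Several limits remain. The program grows exponentially with the state dimension, and $U$ may have exponentially many vertices. The certificates in our proofs span many orders of magnitude, and we have not tested the programs numerically. We also do not know whether the exponents $1/3$ and $1/4$ are optimal.

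\section*{Appendix}

The letter $C$ denotes a constant that may change from line to line. It never depends on $k$ or $R$. The central step is the following lemma, which converts a viscosity inequality into smooth linear inequalities.

\begin{lemma}
\label{lm:smooth}
Let the vector fields $F_{ij}$ on $\R^\nu$ be $\Lambda$-Lipschitz and bounded by $\Lambda$. Let $v:\R^\nu\to\R$ be bounded and $\Lambda$-Lipschitz, let $\Omega$ be open, and let $c\in[0,1]$. Suppose that
\[
\max_i\min_j\lambda\cdot F_{ij}(y)\ge c\qquad\forall y\in\Omega,\ \lambda\in\partial^+v(y).
\]
There is $C_0=C_0(\nu,N,\Lambda)$ such that, for $k\ge C_0$ and
\[
\eta=\big(4(\nu+3)\log k/k\big)^{1/3},
\]
there are positive $C^\infty$ functions $\psi_1,\dots,\psi_N$ on $\R^\nu$ with

\noindent(a) $|\log\psi_i-kv|\le C_0k\eta$;

\noindent(b) $|\nabla\psi_i|\le C_0k\psi_i$ and $|\nabla^2\psi_i|\le C_0k^2\psi_i$;

\noindent(c) wherever $\dist(z,\Omega^c)\ge C_0\eta$, and for all $i,j$,
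\[
\nabla\psi_i\cdot F_{ij}\ge k(c-C_0\eta)\psi_i-C_0\bar\psi/k .
\]
\end{lemma}

\begin{proof}
Take $k$ so large that $\eta\le1\le\log k\le k\eta$ and $k\ge2\pi$.

\emph{Paraboloids.} We use the sup-convolution \cite{lasry}
\[
v^\eta(a)=\max_y\{v(y)-|y-a|^2/(2\eta)\}.
\]
It is $\Lambda$-Lipschitz, and $0\le v^\eta-v\le\Lambda^2\eta/2$. If $y_a$ is a maximizer, then $\lambda_a=(y_a-a)/\eta$ lies in $\partial^+v(y_a)$, so $|\lambda_a|\le\Lambda$. Using $y_a$ as a competitor at $z$ gives
\[
v^\eta(z)\ge v^\eta(a)+\lambda_a\cdot(z-a)-|z-a|^2/(2\eta).
\]
Thus $\lambda_a=\nabla v^\eta(a)$ almost everywhere, and $a\mapsto(y_a,\lambda_a)$ is measurable. Define
\[
\phi_a(z)=v^\eta(a)+\lambda_a\cdot(z-a)-|z-a|^2/\eta .
\]
Writing $s=|z-a|$, we have
\begin{equation}
\label{eq:parab}
-2\Lambda s-s^2/\eta\le\phi_a(z)-v^\eta(z)\le-s^2/(2\eta).
\end{equation}
Let $A_i$ be the set of $a$ for which $i$ is the least index maximizing $\min_j\lambda_a\cdot F_{ij}(y_a)$. Put
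\[
I_i(z)=\int_{A_i}e^{k\phi_a(z)}da,\quad S=\sum_iI_i,\quad\psi_i=I_i+\frac S{k^2}.
\]
The integrands have Gaussian decay, so these functions are smooth and may be differentiated under the integral.

\emph{Size and tails.} Integrate the lower bound in \eqref{eq:parab} over $s\le1/k$, and the upper bound over all $a$. This yields
\[
C^{-1}k^{-\nu}e^{kv^\eta}\le S\le e^{kv^\eta}.
\]
Since $k^{-2}S\le\psi_i\le2S$, (a) follows. For $s>\eta^2$ we have $ks^2/(2\eta)\ge k\eta^3/4+ks^2/(4\eta)$, and $e^{-k\eta^3/4}=k^{-\nu-3}$. Hence, for large $k$,
\begin{equation}
\label{eq:tail}
\int_{s>\eta^2}\!(1+s/\eta)^2e^{k\phi_a}da\le Ck^{-\nu-3}e^{kv^\eta}\le k^{-2}S.
\end{equation}

\emph{Derivatives.} We have $|\nabla\phi_a|\le\Lambda+2s/\eta$ and $|\nabla^2\phi_a|=2/\eta\le2k$. Splitting the integral at $s=\eta^2$ and using \eqref{eq:tail} gives $|\nabla^mI_i|\le Ck^m\psi_i$ for $m=1,2$. Summing over $i$ gives $|\nabla^mS|\le Ck^mS$. This proves (b).

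\emph{The inequality.} Let $a\in A_i$ and $s\le\eta^2$. Then $|y_a-z|\le(\Lambda+1)\eta$, so $y_a\in\Omega$ if $C_0>\Lambda+1$. Thus $\lambda_a\cdot F_{ij}(y_a)\ge c$ for every $j$. Since $|\nabla\phi_a(z)-\lambda_a|\le2\eta$,
\[
\nabla\phi_a(z)\cdot F_{ij}(z)\ge c-C\eta .
\]
For $s>\eta^2$, the same product is at least $c-C(1+s/\eta)$. By \eqref{eq:tail},
\[
\nabla I_i\cdot F_{ij}\ge k(c-C\eta)I_i-CS/k .
\]
Replacing $I_i$ by $\psi_i$ changes each side by at most $CS/k$. As $S\le N\bar\psi$, this proves (c).
\end{proof}

We use the lemma twice in the following form. Suppose that $v$ satisfies its hypothesis with $c=0$ and $\Omega=\R^n\times(-T-1,0)$. For constants $A\ge C_0$ and $A'$, set
\begin{equation}
\label{eq:tilt}
\varphi_i(x,t)=e^{k\eta(At-A')}\,\psi_i(x,t-C_0\eta).
\end{equation}
The fields $F_{ij}$ do not depend on time. So once $2C_0\eta\le1$ and $C_0/k\le\gamma/2$, we have on $Z$
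\begin{gather}
\nabla\varphi_i\cdot F_{ij}+\gamma\bar\varphi\ge(A-C_0)k\eta\,\varphi_i+\tfrac\gamma2\bar\varphi,\label{eq:slack}\\
|\log\varphi_i-kv-k\eta(At-A')|\le(1+\Lambda)C_0k\eta.\label{eq:size}
\end{gather}
To apply the lemma to $\pm W$, we restrict $W$ to $t\in[-T-1,0]$ and extend it as a constant in time outside that interval.

\begin{proof}[Proof of Theorem~\ref{th:value}]
\emph{1) Inner bounds.} Let $h$ be feasible for \eqref{eq:P}, let $H=e^{\gamma\tau}h$, and fix $\delta>0$. Starting from $(x,-T)$, choose $i$ with $H_i=\hat H$. Apply $u_i$ until $H_i=\hat H-\delta$, and then choose again.

By \eqref{eq:gen} and affinity in $d$, the active component has derivative at least $-\gamma\delta$. It increases by $\delta$ at each switch and is bounded along the trajectory, so there are finitely many switches. Against any $\xi$, Remark~\ref{rm:rules} gives a control with
\[
e^{k\ell}\ge\hat H\ge\bar h(x,-T)-\gamma\delta T
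\]
along the whole trajectory. Letting $\delta\to0$ gives $\bar h(x,-T)\le e^{kb}$.

Now let $g$ be feasible for \eqref{eq:Q}. The disturbance uses the same rule with $e^{\gamma\tau}g$. The active component then has derivative at least $-\gamma\delta-e^{-k\ell}/(1+T)$. At time $0$ it is at most $e^{-k\ell}/(1+T)$. Hence, for every control,
\[
\bar g(x,-T)-\gamma\delta T\le\exp\Big(-k\min_s\ell(\mathrm x(s),s)\Big).
\]
This gives $\bar g(x,-T)\le e^{-kb}$.

\emph{2) A lower certificate.} By \eqref{eq:sub}, we may take $v=W$ in \eqref{eq:tilt}. Let $h=\varphi$, with $A=C_0$ and $A'=(1+\Lambda)C_0+1$. By \eqref{eq:slack}, $h$ satisfies \eqref{eq:lin}. Once $k\eta\ge\gamma T$, \eqref{eq:size} gives
\begin{equation}
\label{eq:sandwich}
e^{k(W-C\eta)}\le e^{\gamma\tau}h_i\le e^{kW}\quad\text{on }Z.
\end{equation}
Since $W\le\ell$, the map $h$ is feasible, and $\bar h(x,-T)\ge e^{k(b-C\eta)}$.

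\emph{3) An upper certificate.} By \eqref{eq:super}, Lemma~\ref{lm:smooth} applies with the players exchanged, $v=-W$, $c=0$, and
\[
\Omega=\{-T-1<t<0,\ W<\ell\}.
\]
With the resulting $C_0$ and $\psi_j$, put $g_j=e^{k\eta(C_0t-A')}\psi_j$. At points of $Z$ whose distance from $\Omega^c$ is at least $C_0\eta$, part (c) gives $\nabla g_j\cdot F_{ij}+\gamma\bar g\ge0$ for large $k$.

Every other point of $Z$ lies within $C_0\eta$ of a point where $W=\ell$. There $\ell-W\le C\eta$, so (a) and (b) give
\[
g_j+|\nabla g_j\cdot F_{ij}|\le Ck\,e^{-k\ell+(C_1-A')k\eta},
\]
with $C$ and $C_1$ independent of $A'$. Take $A'=C_1+1$. Because $ke^{-k\eta}\to0$, the right-hand side is at most $\omega_k$ for large $k$. These points include those with $t=0$, so both constraints of \eqref{eq:Q} hold. Finally, (a) gives $\bar g(x,-T)\ge e^{-k(b+C\eta)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:set}]
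(a) Let $x\in\CC_h(t)$, and apply the vertex inputs of Proposition~\ref{prop:filter}. By \eqref{eq:decay}, all resulting trajectories stay in one compact subset of $\{\hat h>0\}$. On that set $l$ has a positive minimum. Remark~\ref{rm:rules} then gives $B_\gamma(x,t)>0$.

(b) Fix a convex, nondecreasing $C^\infty$ function $\Phi$ that vanishes exactly on $(-\infty,1]$. If $H$ satisfies \eqref{eq:gen}, then so does $\Phi(H)$, taken componentwise. Indeed, $\Phi'\ge0$, and convexity gives
\begin{equation}
\label{eq:convex}
\Phi'(H_i)(H_i-\bar H)\ge\Phi(H_i)-\overline{\Phi(H)}.
\end{equation}
For each large integer $k$, let $H^{(k)}=e^{\gamma\tau}h$ be as in \eqref{eq:sandwich}. Each component of $\Phi(H^{(k)})$ vanishes where $W\le0$ and is positive where $W>C\eta$. Choose $a_k>0$ so small that $\sum_ka_k\Phi(H^{(k)})$ converges with all derivatives on compact sets. Since $\eta\to0$, this sum, multiplied by $e^{-\gamma\tau}$, is the required certificate.
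\end{proof}

For the remaining proofs, $\Bern\phi$ is the Bernstein polynomial of $\phi$ on $X\times[-T,0]$, in the degrees of the unknowns of \eqref{eq:lp}. Its coefficients are the values of $\phi$ on a uniform grid of spacing at most $1/R$. Each coefficient in the raised degrees is likewise attached to a node of the corresponding uniform grid.

\begin{lemma}
\label{lm:bern}
Let $\phi$ be $C^2$, and let $P(x)$ have degree at most $\kappa$ in each variable. Let $\partial$ be the identity or a first-order partial derivative. In the raised degrees, the coefficient of $P\,\partial\Bern\phi$ at a node $z$ differs from $P(z)\partial\phi(z)$ by at most
\[
\frac CR\sup_{|z'-z|\le C/R}\big(|\partial\phi(z')|+|\nabla\partial\phi(z')|\big),
\]
where $z'$ ranges over the box. The constant depends only on $n$, $\kappa$, and a bound on the coefficients of $P$.
\end{lemma}

\begin{proof}
In its own degrees, the coefficients $b_\mu$ of $\partial\Bern\phi$ are values or difference quotients of $\phi$. By the mean value theorem, they are values of $\partial\phi$. Let $P_\alpha$ be the Bernstein coefficients of $P$ in the complementary degrees, each of which is $\kappa$ or $\kappa+1$.

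By the product formula, the coefficient in question is $\sum_\alpha w_\alpha P_\alpha b_{\mu-\alpha}$, where $\mu$ is the index of $z$. The weights $w_\alpha$ are hypergeometric probabilities, so they are nonnegative and sum to one. Each $b_{\mu-\alpha}$ is a value of $\partial\phi$ within $C/R$ of $z$.

It remains to note that $\sum_\alpha w_\alpha P_\alpha$ is the coefficient of $P$ itself in the raised degrees. This equals $P(z)+O(1/R)$, because the $m$th coefficient of a monomial $x_1^a$ is $\binom ma/\binom{R+\kappa}a$.
\end{proof}

\begin{lemma}
\label{lm:lp}
Let Assumption~\ref{as:poly} hold. Let $v$ be as in \eqref{eq:tilt}, with $v\le\Lambda\max\{l,0\}$ on $X\times[-T,0]$. For $R\ge C$, the optimal value of \eqref{eq:lp} is at least
\[
\vol\{x\in X:v(x,-T)\ge\eps'\}-\eps',
\]
where $\eps'=C(1+T)(\log R/R)^{1/4}$. The constant depends only on $n,N,\Lambda,\gamma,\kappa$ and a bound on the coefficients of $l$ and the $F_{ij}$. In particular, it does not depend on $T$.
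\end{lemma}

\begin{proof}
Take $k=R^{3/4}(\log R)^{1/4}$. Then $\eta$ is bounded above and below by constant multiples of $k/R=(\log R/R)^{1/4}$. With $\varphi$ from \eqref{eq:tilt}, define
\begin{gather*}
\theta=e^{-2\gamma t},\qquad\chi=2N\bar\varphi/\eta,\\
h_i=\Bern(\varphi_i-\theta),\qquad\sigma=\Bern\chi .
\end{gather*}
Clearly $\sigma\succeq0$. We choose $A$, then $A'$, and then take $R$ large.

Once $A\eta\le1$, Lemma~\ref{lm:smooth}(b) gives $|\nabla^m\varphi_i|\le Ck^m\varphi_i$ for $m=1,2$, with $C$ independent of $A$ and $A'$. In particular, $\varphi_i$ changes by a bounded factor over distances $C/R$.

\emph{The barrier constraint.} By Lemma~\ref{lm:bern}, the contribution of $\varphi$ to the coefficient at a node differs from the left-hand side of \eqref{eq:slack} by at most
\[
C(k^2\varphi_i+k\bar\varphi)/R\le C_1(k\eta\,\varphi_i+\eta\bar\varphi).
\]
With $A=C_0+C_1$ and $R$ large, this contribution is nonnegative by \eqref{eq:slack}. The contribution of $-\theta$ is at least $(\gamma-C/R)\theta\ge0$.

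\emph{The state constraint.} Since $\theta\ge1$, Lemma~\ref{lm:bern} shows that, for large $R$, the coefficient of $\sigma l-h_i$ at a node is at least
\begin{equation}
\label{eq:coef}
\chi\,(l-C_2\eta)-2\varphi_i+1,
\end{equation}
with $C_2$ independent of $A'$. If $l\ge(C_2+1)\eta$ at the node, this is positive because $\eta\chi\ge2\varphi_i$. Otherwise $v\le\Lambda(C_2+1)\eta$. By \eqref{eq:size}, a fixed large $A'$ then makes every component of $\varphi$ at most $e^{-k\eta}$. So \eqref{eq:coef} is at least $1-C\eta^{-1}e^{-k\eta}$, which is positive for large $R$. Thus $(h,\sigma)$ is feasible.

\emph{The objective.} Multiply $(h,\sigma)$ by $\eta e^{-2\gamma T}$. This preserves feasibility and gives
\[
c_\alpha=\eta e^{-2\gamma T}\bar\varphi(\alpha/R,-T)-\eta\ge-\eta .
\]
For large $R$ we have $k\eta\ge2\gamma$ and $e^{k\eta}\ge2/\eta$. By \eqref{eq:size}, it follows that $c_\alpha\ge1$ whenever $v(\alpha/R,-T)\ge C_3(1+T)\eta$.

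Divide $X$ into $(R+1)^n$ equal cubes. The cube with index $\alpha$ contains $\alpha/R$. If it meets the set
\[
\{v(\cdot,-T)\ge C_3(1+T)\eta+\Lambda\sqrt n/R\},
\]
then $c_\alpha\ge1$. So $J$ is at least the volume of this set in $X$, minus $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lp}]
We have $W\le e^{\gamma T}\max\{l,0\}$ on $Z$, so Lemma~\ref{lm:lp} applies to $v=W$. Together with \eqref{eq:J}, it gives
\[
\vol\CC_h(-T)\ge\vol\{B_\gamma(\cdot,-T)\ge\eps_R\}-\eps_R .
\]
The estimate follows from Theorem~\ref{th:set}(a). The sets $\{0<B_\gamma(\cdot,-T)<\eps\}$ lie in $X$ and decrease to the empty set as $\eps\to0$, which gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inf}]
Let $K=\Safe^{2\eps}$ and $\rho=\eps/(2L)$. The set $K$ is compact, and $l\ge2\eps$ on it. In steps 1--3 we assume that $K$ is nonempty; otherwise the existence and volume claims are trivial.

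\emph{1) A barrier that does not depend on the horizon.} Define
\[
v(x)=\max\{0,\ \rho-\dist(x,K)^2/\rho\}.
\]
This function is $2$-Lipschitz, equals $\rho$ on $K$, and satisfies $v\le\max\{l-\eps,0\}$. We claim that
\begin{equation}
\label{eq:margin}
\max_i\min_j\lambda\cdot f(y,u_i,d_j)\ge\eps|\lambda|_1\quad\forall\lambda\in\partial^+v(y).
\end{equation}
The argument is the proximal-normal one of \cite{cardaliaguet}. If $v(y)=0$, then $y$ is a minimum of $v$ and $\lambda=0$. Otherwise let $\pi$ be a point of $K$ nearest to $y$. The function $\rho-|\cdot-\pi|^2/\rho$ touches $v$ from below at $y$, so
\begin{equation}
\label{eq:normal}
\lambda=2(\pi-y)/\rho .
\end{equation}
We may assume that $y\ne\pi$.

Suppose that $\max_u\min_d\lambda\cdot f(\pi,u,d)<2\eps|\lambda|_1$. Then some constant disturbance $(d,w)$ of the $2\eps$-perturbed system gives $(y-\pi)\cdot(f(\pi,u,d)+w)>0$ for all $u\in U$. After a short time $\delta$, all trajectories from $\pi$ under this disturbance lie in one closed ball about $y$ that misses $K$.

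The open sets $\{V^{2\eps}(\cdot,t)<2\eps\}$ increase as $t\to-\infty$ and cover this ball. So for some $t$, the maximum of $V^{2\eps}(\cdot,t)$ on the ball is less than $2\eps$. Dynamic programming gives $V^{2\eps}(\pi,t-\delta)<2\eps$, contradicting $\pi\in K$. Finally, moving from $\pi$ to $y$ changes $\lambda\cdot f$ by at most $L\rho|\lambda|\le\eps|\lambda|_1$. This proves \eqref{eq:margin}.

\emph{2) Part (a).} The inclusion in $\Safe^0$ follows from Proposition~\ref{prop:filter}, applied on every horizon.

For existence, let $\Omega=\{\rho/4<v<3\rho/4\}$. On this set \eqref{eq:normal} gives $|\lambda|\ge1$. So Lemma~\ref{lm:smooth} applies on $\R^n$ to the fields $f(\cdot,u_i,d_j)$, with $c=\eps$. Put $H=e^{-k\rho/2}\psi$ and $h=\Phi(H)$. For large $k$ there are three regions.

On $\{v\le\rho/3\}$ we have $H_i<1$, so $h$ and its gradient vanish. This region contains $\{l\le0\}$.

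On $\{\rho/3\le v\le2\rho/3\}$, the distance to $\Omega^c$ is at least $\rho/24$. Part (c) of the lemma gives $\nabla H_i\cdot f(\cdot,u_i,d_j)\ge H_i-\bar H$. By \eqref{eq:convex}, $\nabla h_i\cdot f(\cdot,u_i,d_j)\ge-\bar h$.

On the compact set $\{v\ge2\rho/3\}$, which contains $K$, every $h_i$ is positive.

Since $h\ge0$, inequality \eqref{eq:lin} holds in all three regions for every sufficiently large $\gamma$.

\emph{3) Volume in part (b).} By \eqref{eq:margin}, Lemma~\ref{lm:lp} applies to $v$, the $\eps$-perturbed system, and $l-\eps$. Its constant is uniform in $\eps\le1$. For the stated $T$ and $R$, and small $\eps$,
\[
\eps'\le C\eps^{5/4}(\log(1/\eps))^{1/4}\le\rho .
\]
As $v=\rho$ on $K$, \eqref{eq:J} gives $\vol\CC_h(-T)\ge\vol K-\eps$.

\emph{4) Safety in part (b).} Assume that $\CC_h(-T)$ is nonempty. Partition $X$ into $T$ cubic cells of diameter at most $\rho$, and put
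\[
Y_m=\bigcup_{a=0}^{m}\CC_h(-T+a),\qquad m=0,\dots,T.
\]
These $T+1$ sets are nested and nonempty. So for some $m<T$, the sets $Y_m$ and $Y_{m+1}$ meet the same cells. Let $E$ be the union of those cells. It contains $Y_{m+1}$, and hence $\CC_h(-T)$.

Given $x_0\in E$, choose $y_0\in\CC_h(-T+a)$ in the same cell, with $a\le m$. Let $\mathrm x(\cdot)$ be the true trajectory from $x_0$. For $s\in[0,1]$, define
\[
\mathrm y(s)=\mathrm x(s)+(1-s)(y_0-x_0).
\]
Then $\dot{\mathrm y}=f(\mathrm y,u,d)+w$ with $|w|\le(L+1)\rho\le\eps$. Thus $\mathrm y$ is a trajectory of the $\eps$-perturbed system.

Run the filter \eqref{eq:qp} of that system at the point $(\mathrm y(s),-T+a+s)$. Proposition~\ref{prop:filter} gives $l(\mathrm y(s))>\eps$, so $l(\mathrm x(s))>\eps/2$. It also gives
\[
\mathrm x(1)=\mathrm y(1)\in Y_{m+1}\subseteq E .
\]
The procedure can therefore be repeated forever. Using the vertex inputs and Remark~\ref{rm:rules}, we conclude that $E\subseteq\Safe^0$.
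\end{proof}

\end{document}
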